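\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\bG}{\bar{\mathcal{G}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the MacWilliams Identity for Convolutional Codes with Minimal Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MacWilliams identity for convolutional codes expresses the weight adjacency matrix (WAM) of the dual code in terms of the WAM of the code. We give a short, self-contained proof for minimal encoders over any finite field. Each state is represented by the output that it produces under zero input. One step of an encoder then becomes one polynomial equation, and the duality of the two state diagrams comes from the inner product of two such equations. The only structural lemma says that a Gram matrix, formed from truncated rows of the two encoders, is invertible. The proof applies to every minimal encoder of the dual code and gives the correspondence between states in closed form. It uses neither the normal graph duality theorem nor the theory of minimal realizations. The identities for input-parity WAMs of systematic encoders, and for entanglement-assisted quantum convolutional codes with duals defined by constraint codes, take a few more lines.
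\end{abstract}

\section{Introduction}

The weight distribution of a linear block code determines that of its dual through the MacWilliams identity \cite{MS77}. For a convolutional code (CC), the free-distance enumerator has no such property \cite{SM77}. The appropriate object is the \emph{weight adjacency matrix} (WAM), which records the output weights separately for each pair of consecutive states. Gluesing-Luerssen and Schneider conjectured \cite{GLS08} and then proved \cite{GLS09} that, for minimal encoders, the WAM of the dual code is a Fourier transform of the WAM of the code, up to a linear relabeling of the states.

Since the work of Forney \cite{For11}, the theorem has been divided into two parts. The branches of a state diagram form a block code $\cK$, the \emph{constraint code}. The easy part is a character sum, which relates the WAM of $\cK$ to the WAM of an orthogonal block code $\hK$. The substantial part is that $\hK$ is the constraint code of a minimal encoder of the dual CC.

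Three routes to the theorem are known. The original proof \cite{GLS09} decomposes the space of state pairs and builds the relabeling from triple sums of matrices. Forney \cite{For11} applies the normal graph duality theorem \cite{For01}, which has an elementary proof \cite{FGL13}, to see that $\hK$ realizes the dual code. To match this realization with a given minimal encoder, one adds the theory of minimal realizations \cite{For11b}. There the state and transition spaces are constructed as quotients of the code, the quotients for dual codes are shown to be dual (see also \cite{FT04}), and a minimal encoder is shown to realize them. Lai, Hsieh, and Lu \cite[Lemma~5 and Theorem~7]{LHL} avoid graphs. They quote the equality of the constraint lengths of dual codes \cite{For70}, take a generator matrix of $\hK$ in encoder form, and verify the orthogonality of the two transfer functions from four block equations and two resolvent identities. That $\hK$ has such a generator matrix, and that the resulting encoder can be chosen minimal, are not checked there.

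This paper gives a shorter route. Let $\tau_w(D)$ be the output of an encoder $G(D)$ that starts in state $w$ and receives zero input. A step with input $u$, output $p$, and next state $z$ satisfies
\[
\tau_w+uG=p+D\tau_z .
\]
The inner product of this equation with the same equation for a dual encoder is
\[
\ip{\tau_w}{\tau'_{w'}}=p\cdot p'+\ip{\tau_z}{\tau'_{z'}} .
\]
Up to a change of basis, this is the equation that defines $\hK$, provided that the pairing of states is nondegenerate. We prove nondegeneracy directly from the rows of the two encoders (Lemma~\ref{lem:gram}). This one lemma takes the place of the realization theory above, and the equality of the constraint lengths is part of its conclusion.

Several ingredients are classical. Zero-input responses are the abstract states of \cite{For70}, and the first equation above is a shift realization in the sense of \cite{Fuh76}. The degree argument that ends Lemma~\ref{lem:gram} is the one used for the state space theorem in \cite{McE98,Hol17}. Partial inner products of codewords and dual codewords underlie the syndrome trellis \cite{BCJR74}, the dualization of tail-biting trellises \cite{GLW11}, and the duality of transition spaces, which \cite{For11b} attributes to Mittelholzer. They have a continuous-time analogue in \cite{WT98}. The character sum is that of \cite{For11}. The contribution here is the reduction of the whole structural part to one Gram matrix and one inner product. Forney's extension to nonminimal realizations and arbitrary graphs is not reproved.

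Sec.~\ref{sec:split} contains the character sum. Sec.~\ref{sec:cc} proves the identity for CCs and deduces its input-parity form. The quantum case is treated in Sec.~\ref{sec:quantum}, and Sec.~\ref{sec:conclusion} concludes.

\section{The MacWilliams Identity for Split Weight Adjacency Matrices}\label{sec:split}

Vectors are rows, $a\cdot b=ab^T$, and $(a:b)$ denotes concatenation. Fix a nontrivial additive character $\chi$ of $\F_q$, such as the one given by the trace. The Fourier matrix $\cF$ has entries $\cF_{w',w}=\chi(w\cdot w')$ for $w,w'\in\F_q^m$. For an indeterminate $y$, put
\[
y^*=\frac{1-y}{1+(q-1)y}.
\]

\begin{definition}
Let $\cK$ be a subspace of $\F_q^m\times\F_q^n\times\F_q^m$. Its elements $(w:p:z)$ are called \emph{branches}. The \emph{split WAM} of $\cK$ is the $q^m\times q^m$ matrix with entries
\[
\Lambda_\cK(y_1,\dots,y_n)_{w,z}=\sum_{p:\,(w:p:z)\in\cK}\ \prod_{l:\,p_l\neq0}y_l .
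\]
The \emph{WAM} is $\Lambda_\cK(y)=\Lambda_\cK(y,\dots,y)$. The code $\hK$ consists of all $(w':p':z')$ such that
\begin{equation}\label{eq:hat}
w\cdot w'+p\cdot p'-z\cdot z'=0\quad\text{for all }(w:p:z)\in\cK .
\end{equation}
\end{definition}

The form in (\ref{eq:hat}) is nondegenerate, so $\dim\hK=2m+n-\dim\cK$.

\begin{lemma}\label{lem:char}
For every such $\cK$,
\[
\Lambda_{\hK}(y_1,\dots,y_n)=\frac{\prod_l(1+(q-1)y_l)}{|\cK|}\,\cF\Lambda_\cK(y_1^*,\dots,y_n^*)\cF^\dagger .
\]
\end{lemma}

\begin{proof}
The indicator function of $\hK$ at $(w':p':z')$ is
\[
\frac1{|\cK|}\sum_{(w:p:z)\in\cK}\cF_{w',w}\;\chi(p\cdot p')\;(\cF^\dagger)_{z,z'} ,
\]
because a nontrivial character of $\cK$ sums to zero. Multiply by $\prod_{l:\,p'_l\ne0}y_l$ and sum over $p'$. Coordinate $l$ contributes the factor $1+(q-1)y_l$ if $p_l=0$, and the factor $1-y_l=(1+(q-1)y_l)\,y_l^*$ otherwise.
\end{proof}

\section{The MacWilliams Identity for Convolutional Codes}\label{sec:cc}

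\subsection{Minimal Encoders, Constraint Codes, and the Dual Code}

Let $G(D)$ be a $k\times n$ matrix over $\F_q[D]$ with rows $g_1,\dots,g_k$ of degrees $\nu_1,\dots,\nu_k$. Its \emph{overall constraint length} is $m=\sum_i\nu_i$. It is a \emph{minimal encoder} of the $(n,k,m)$ CC $\cC=\F_q[D]^kG$ if
\begin{itemize}
\item[(i)] $G$ has a polynomial right inverse, and
\item[(ii)] $m$ is the largest degree of a $k\times k$ minor of $G$.
\end{itemize}
The coefficient of $D^m$ in such a minor is the corresponding minor of the matrix of leading coefficients of the rows. So (ii) says that these $k$ leading coefficient vectors are independent. Leading terms therefore cannot cancel, and
\begin{equation}\label{eq:deg}
\deg (xG)=\max_i\,(\deg x_i+\nu_i)
\end{equation}
for all nonzero $x\in\F_q[D,D^{-1}]^k$, where $\deg$ is the highest exponent of $D$.

A \emph{realization} of $G$ with $m$ memory symbols is a quadruple $(A,B,C,E)$ of matrices over $\F_q$, with $A$ of size $m\times m$, such that
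\begin{equation}\label{eq:real}
G=E+B(D^{-1}I-A)^{-1}C=E+\sum_{r\ge0}BA^rC\,D^{r+1}.
\end{equation}
The usual shift-register circuit is an example.

\begin{definition}
The \emph{constraint code} of the realization is
\[
\cK=\{(w:wC+uE:wA+uB):\ w\in\F_q^m,\ u\in\F_q^k\},
\]
and the WAM of the realization is $\Lambda_\cK(y)$.
\end{definition}

By (i), the matrix $E=G(0)$ has rank $k$, so $\dim\cK=m+k$.

As in \cite{For11,LHL}, the \emph{dual code}\footnote{The main text of \cite{GLS09} uses $c'(D)$ in place of $c'(D^{-1})$. The two conventions differ by a reversal of time; see \cite[Sec.~5]{GLS09}.} is
\[
\cC^\perp=\{c'\in\F_q[D]^n:\ G(D)\,c'(D^{-1})^T=0\}.
\]
It has a minimal encoder, for the standard reason \cite{For70}. The module $\cC^\perp$ has rank $n-k$ and torsion-free quotient in $\F_q[D]^n$, so it is a direct summand and each of its bases satisfies (i). A basis with the least sum of degrees satisfies (ii), since a relation among the leading coefficients would allow one degree to be lowered.

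Let $H$ be any minimal encoder of $\cC^\perp$, with rows $h_1,\dots,h_{n-k}$ and overall constraint length $m'$. For vectors $a=\sum_ta_tD^t$ and $b=\sum_tb_tD^t$ of Laurent polynomials, write
\[
\ip ab=\sum_ta_t\cdot b_t,\qquad [a]_+=\sum_{t\ge0}a_tD^t .
\]
The coefficient of $D^s$ in $a(D)b(D^{-1})^T$ is $\ip a{D^sb}$. Hence every shift of a row of $G$ is orthogonal to every shift of a row of $H$. Clearly
\begin{equation}\label{eq:cut}
\ip{[a]_+}b=\ip ab\quad\text{if $b$ is polynomial.}
\end{equation}

\subsection{Tails, the Gram Matrix, and the MacWilliams Identity}

\begin{definition}
The \emph{tails} of $G$ are the $m$ polynomial vectors $[D^{-r}g_i]_+$ with $1\le i\le k$ and $1\le r\le\nu_i$. The $m'$ tails of $H$ are defined in the same way. The \emph{Gram matrix} $\Gamma$ is the $m\times m'$ matrix of inner products of the tails of $G$ with the tails of $H$.
\end{definition}

By (\ref{eq:cut}), the tails of $G$ are orthogonal to $D^sh_j$ for all $s\ge0$. Likewise, the tails of $H$ are orthogonal to $D^sg_i$ for all $s\ge0$.

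\begin{lemma}\label{lem:gram}
For minimal encoders $G$ of $\cC$ and $H$ of $\cC^\perp$, the matrix $\Gamma$ is square and invertible.
\end{lemma}

\begin{proof}
A linear combination of the tails of $G$ has the form $\tau=[xG]_+$, where $x_i$ is a combination of $D^{-1},\dots,D^{-\nu_i}$. Suppose that $\tau$ is orthogonal to all tails of $H$. We show that $x=0$.

We know that $\ip\tau{D^sh_j}=0$ for $s\ge0$. By (\ref{eq:cut}) this also holds for $s<0$, since $[D^sh_j]_+$ is then a tail or zero. Thus $\tau(D)H(D^{-1})^T=0$. As $H$ has rank $n-k$, the rows of $G$ span the solutions of this equation over $\F_q(D)$. So $\tau=vG$, and $v$ is polynomial by (i). Now
\[
(x-v)G=xG-[xG]_+
\]
contains only negative powers of $D$. If some $x_i$ were nonzero, then $x_i-v_i$ would be nonzero and of degree at least $-\nu_i$, contrary to (\ref{eq:deg}).

Hence the rows of $\Gamma$ are independent. Since also $H(D)G(D^{-1})^T=0$, the same argument with $G$ and $H$ exchanged shows that the columns are independent.
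\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a minimal encoder of an $(n,k,m)$ CC $\cC$ over $\F_q$, and let $H$ be any minimal encoder of $\cC^\perp$. Then $H$ also has overall constraint length $m$. Let $(A,B,C,E)$ and $(A',B',C',E')$ be any realizations of $G$ and $H$ with $m$ memory symbols, and let $\cK$ and $\cK'$ be their constraint codes. Then the finite sum
\begin{equation}\label{eq:P}
P=-\sum_{r\ge0}A'^{\,r}C'\,(A^rC)^T
\end{equation}
is invertible, and
\begin{equation}\label{eq:dual}
\hK=\{(w'P:p':z'P):\ (w':p':z')\in\cK'\}.
\end{equation}
Thus, once each state $w'$ is relabeled as $w'P$, the encoder $H$ has constraint code $\hK$, and its WAM is
\begin{equation}\label{eq:MW}
\Lambda_{\hK}(y)=\frac{(1+(q-1)y)^n}{q^{m+k}}\,\cF\,\Lambda_\cK\!\left(\frac{1-y}{1+(q-1)y}\right)\cF^\dagger .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gram}, $m'=m$ and the tails of each encoder are independent. For $w\in\F_q^m$, define the power series
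\[
\tau_w=\sum_{r\ge0}wA^rC\,D^r .
\]
By (\ref{eq:real}), the tail $[D^{-r}g_i]_+$ equals $\tau_w$ when $w$ is row $i$ of $BA^{r-1}$. The image of the linear map $w\mapsto\tau_w$ therefore contains $m$ independent tails, so this map is an isomorphism from $\F_q^m$ onto their span. The same holds for the corresponding map $w'\mapsto\tau'_{w'}$ of $H$. In particular, the sum (\ref{eq:P}) is finite. We have
\[
\ip{\tau_w}{\tau'_{w'}}=-\,w\cdot(w'P),
\]
so $P$ is invertible because $\Gamma$ is.

Take branches $(w:p:z)\in\cK$ and $(w':p':z')\in\cK'$, with inputs $u$ and $u'$. Adding $\tau_w=wC+D\tau_{wA}$ and $uG=uE+D\tau_{uB}$, and doing the same for $H$, we get
\[
\tau_w+uG=p+D\tau_z,\qquad \tau'_{w'}+u'H=p'+D\tau'_{z'} .
\]
Take the inner product of these two equations. On the left, the rows of each encoder are orthogonal to the rows and the tails of the other. On the right, constants are orthogonal to polynomials divisible by $D$. What remains is
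\[
\ip{\tau_w}{\tau'_{w'}}=p\cdot p'+\ip{\tau_z}{\tau'_{z'}},
\]
which says that $(w'P:p':z'P)$ satisfies (\ref{eq:hat}). So the right side of (\ref{eq:dual}) is contained in the left side. Both have dimension $m+n-k$, and hence they are equal. Finally, (\ref{eq:MW}) is Lemma~\ref{lem:char} with $|\cK|=q^{m+k}$.
\end{proof}

\textbf{Remark:} Equations (\ref{eq:dual}) and (\ref{eq:MW}) contain Lemma~5 and Theorem~7 of \cite{LHL}. Explicitly, $\hK$ is the constraint code of the realization $(P^{-1}A'P,\,B'P,\,P^{-1}C',\,E')$ of $H$. Since $H$ and its realization were arbitrary, we also have the stronger form of \cite{GLS09}, in which both encoders are prescribed:
\[
\Lambda_{\cK'}(y)_{w',z'}=\Lambda_{\hK}(y)_{w'P,\,z'P}.
\]
For shift-register realizations, the unit states correspond to the tails, and $P=-\Gamma^T$.

\begin{example}
Over $\F_3$, let $G=(1+D^2,\ 2+D)$ and $H=(D+2D^2,\ 2+2D^2)$. The tails of $G$ are $(D,1)$ and $(1,0)$. The tails of $H$ are $(1+2D,\,2D)$ and $(2,2)$. Hence
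\[
\Gamma=\begin{pmatrix}2&2\\1&2\end{pmatrix},\qquad P=\begin{pmatrix}1&2\\1&1\end{pmatrix}.
\]
The shift-register constraint codes $\cK$ and $\cK'$ are generated by
\[
\left(\begin{array}{c|c|c}10&01&01\\01&10&00\\00&12&10\end{array}\right)
\quad\text{and}\quad
\left(\begin{array}{c|c|c}10&10&01\\01&22&00\\00&02&10\end{array}\right).
\]
Relabeling by $P$ turns the rows of the second matrix into $(12:10:11)$, $(11:22:00)$, and $(00:02:12)$. These satisfy (\ref{eq:hat}) and form a basis of $\hK$.
\end{example}

\subsection{The MacWilliams Identity for Input-Parity WAMs}

Let $\cK$ be as in Theorem~\ref{thm:main}. Following \cite[Sec.~III-B]{LHL}, suppose that $\cK$ can be generated systematically with the inputs in the first $k$ output positions, and $\hK$ with the inputs in the last $n-k$ positions. These systematic encoders may use feedback, which changes the generator matrix of a constraint code but not the code. The \emph{input-parity WAM} $\Lambda^{IP}(x,y)$ is the split WAM with $x$ in the input positions and $y$ in the others. Lemma~\ref{lem:char}, with $y_1=\dots=y_k=y$ and $y_{k+1}=\dots=y_n=x$, gives the following.

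\begin{corollary}
Under these assumptions,
\begin{align*}
\Lambda^{IP}_{\hK}(x,y)={}&\frac{(1+(q-1)y)^k(1+(q-1)x)^{n-k}}{q^{m+k}}\\
&\cdot\cF\,\Lambda^{IP}_\cK(y^*,x^*)\,\cF^\dagger .
\end{align*}
\end{corollary}

This is \cite[Theorem~8]{LHL}. The formula is printed there for $q=2$ with denominator $2^m$; the $(0,0)$ entry at $x=y=0$ shows that the denominator should be $2^{m+k}$.

\section{The MacWilliams Identity in the Quantum Case}\label{sec:quantum}

For quantum codes no Gram matrix is needed, because a single Clifford operator encodes both the code and its dual. Let $\bG_r\cong\F_2^{2r}$ be the $r$-qubit Pauli group modulo phases. Its symplectic form $[\,\cdot\,,\cdot\,]$ is $0$ on commuting pairs and $1$ on anticommuting pairs. The weight of an element is the number of its nonidentity factors.

An $(\!(n,k,c,m)\!)$ entanglement-assisted quantum convolutional code (EA-QCC) is given by a Clifford operator on $m$ memory qubits, $k$ logical qubits, $a=n-k-c$ ancillas, and $c$ entangled qubits. Conjugation by this operator is a linear bijection $U$ of $\bG_{m+n}$ that preserves the symplectic form. We use the definition of the dual in \cite[Sec.~IV]{LHL}, which exchanges the roles of the logical and entangled qubits. The WAMs of the code and its dual count, by the weight of the $n$-qubit output, the branches
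\begin{align*}
\cK&=\{(M:R:N):\ (R:N)=U(M:L:S:I)\},\\
\cK'&=\{(M':R':N'):\ (R':N')=U(M':I:S':L')\}.
\end{align*}
Here $M,M'\in\bG_m$, $L\in\bG_k$, $L'\in\bG_c$, and $S,S'\in\{I,Z\}^{\otimes a}$ are arbitrary, and $N,N'\in\bG_m$ are the next memory operators. Now let $\cF_{M',M}=(-1)^{[M,M']}$.

\begin{theorem}
The WAMs of an $(\!(n,k,c,m)\!)$ EA-QCC and of its dual, defined as above, satisfy
\[
\Lambda_{\cK'}(y)=\frac{(1+3y)^n}{4^{m+k}\,2^{n-k-c}}\,\cF\,\Lambda_\cK\!\left(\frac{1-y}{1+3y}\right)\cF .
\]
\end{theorem}

\begin{proof}
Since $U$ preserves the form and $[S,S']=0$, we have $[M,M']=[R,R']+[N,N']$. So $\cK$ and $\cK'$ are orthogonal in $\bG_{2m+n}$. Their sizes are $4^{m+k}2^a$ and $4^{m+c}2^a$, with product $4^{2m+n}$, so they are orthogonal complements. The proof of Lemma~\ref{lem:char} now applies with $q=4$ and with $(-1)^{[R,R']}$ in place of $\chi(p\cdot p')$. Here $\cF^\dagger=\cF$.
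\end{proof}

\section{Conclusion}\label{sec:conclusion}

For minimal encoders, the MacWilliams identity for CCs rests on the invertibility of the Gram matrix of the tails. This fact shows at once that dual codes have the same constraint length, that the states of any realization with $m$ memory symbols can be identified with combinations of tails, and that the two state spaces are dual. One inner product and a dimension count then identify the dual constraint code, and one character sum gives the weights. The argument for (\ref{eq:dual}) does not use the finiteness of $\F_q$, so that part of Theorem~\ref{thm:main} holds over every field.

\end{document}
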